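# NOISE REJECTION WHEN THE INPUT OUTLASTS ITS NOISE: MINIMAX THEORY AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A Wiener filter trained on a noisy input does not converge to the weights that generated the data. The noise autocorrelation enters the normal equations, and the resulting bias remains however long the record is. The error whitening criterion (EWC) removes this bias by working with correlations around a lag $L$ [Principe, Rao, & Erdogmus, 2003]. The Noise-Rejection Theorem of that work (Theorem 10.2) requires three conditions: the criterion parameter equals $-1/2$, the symmetrized lag-$L$ matrix $\tilde{\mathbf R}_L$ of the clean input is invertible, and the corresponding noise matrix $\mathbf V_L$ is zero. (The second is printed as $\tilde{\mathbf R}_L\ne0$, but the solution formula needs the inverse.) The third condition fails at every lag once the noise has passed through a one-pole filter.

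Some restriction is unavoidable, because second-order statistics do not determine the filter when both noises are arbitrary [Anderson & Deistler, 1984]. Instrumental variable methods use lags at which the noise correlation vanishes [Söderström, 2007; Biørn, 2014], and they have finite-sample guarantees for white noise [Zhang, Zhang, Liu, & Li, 2025]. A later variant of the EWC admits colored input noise by restricting the noise in the desired signal instead [Rao, Erdogmus, & Principe, 2004]. Other approaches rely on parametric structure [Agüero & Goodwin, 2008; Komunjer & Ng, 2014] or on a non-Gaussian input [Delopoulos & Giannakis, 1994].

The idea of separating a persistent signal from a less persistent disturbance is also known. It underlies narrow-band regression for long-memory inputs [Robinson, 1994] and recent bounds on the reliability of mismeasured panel variables [Rosenberg, 2026]. A spatial analogue, based on relative smoothness, gives conditions for consistent estimation [Datta & Stein, 2025]. For nearly valid instruments, Armstrong and Kolesár [2021] find the best bias–variance trade-off when a fixed set of informative equations is violated by $O(N^{-1/2})$. In our problem the useful equations change with the record length $N$, their strength tends to zero, and their number may grow. We know of no earlier determination of the attainable accuracy in this setting.

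In this paper we determine that accuracy. We consider a filter of fixed length and stationary signals with summable cumulants up to order eight and a mild decay of correlations. The clean input and the two noises are mutually uncorrelated, and neither noise has a parametric model. On each of a sequence of bands of lags, the input has strength at least $\kappa_j$ and the input noise has autocorrelation of norm at most $\tau_j$. We give a closed-form estimator with a finite-sample bound for all such sequences. Under a short-memory condition on $(\kappa_j)$, and when the constant defining the model class is large enough, we prove a matching lower bound. The two bounds have the following consequences.

- Uniformly consistent noise rejection is possible if and only if $\inf_j\tau_j/\kappa_j=0$.
- A noise-free band, which is the analogue of $\mathbf V_L=0$, is necessary and sufficient for the rate $1/N$.
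- If the input and noise correlations decay like $k^{-a}$ and $k^{-b}$ with $1<a<b$, the minimax squared error has order $N^{-2(b-a)/\max(2b-1,\;a+b-1/2)}$.

The paper is organized as follows. Section 2 derives the equations that we use, and Section 3 analyzes them when the correlations are known. Section 4 contains the algorithm and the main theorem. Section 5 evaluates the theorem in case studies, and Section 6 shows how to select the lags from the data.

## 2. MOTIVATION FOR USING BANDS OF LAGS

### 2.1 Correlation of the Error with the Input

The training data are

$$x(t)=\tilde x(t)+v(t),\qquad d(t)=\sum_{i=0}^{m-1}w_i\tilde x(t-i)+u(t).\tag{1}$$

The processes $\tilde x,v,u$ are real, zero-mean, wide-sense stationary, and mutually uncorrelated at all lags. Let $r$, $\gamma$ and $h=r+\gamma$ be the autocorrelations of $\tilde x$, $v$ and $x$, and let

$$p(k)=\mathbb E[d(t)x(t-k)]=\sum_iw_ir(k-i).$$

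We write $|\cdot|$ for Euclidean norms and cardinalities, $\|\cdot\|$ for operator norms, and $\|\cdot\|_F$ for Frobenius norms.

A candidate weight vector $z$ has error $e_z(t)=d(t)-\sum_iz_ix(t-i)$, and

$$\mathbb E[e_z(t)x(t-k)]=p(k)-\sum_iz_ih(k-i).$$

At $z=w$ this equals $-\sum_iw_i\gamma(k-i)$, which is small wherever $\gamma$ is small.

A *band* is a finite set $B$ of at least $m$ consecutive positive integers. For a sequence $g$, define

$$\Lambda(B)=\{k\in\mathbb Z:\ |k-i|\in B\text{ for }0\le i<m\},$$

$$T_B(g)=\big(g(k-i)\big)_{k\in\Lambda(B),\,0\le i<m},\qquad \|g\|_B^2=\sum_{k\in B}g(k)^2,$$

and put $p_B=(p(k))_{k\in\Lambda(B)}$. Then

$$p_B=T_B(r)w,\qquad \|T_B(g)\|\le\|T_B(g)\|_F\le\sqrt{2m}\,\|g\|_B\quad\text{for even }g.\tag{2}$$

### 2.2 The Phase Equations

Neither noise affects the phase of the cross-spectrum, a classical observation [Anderson & Deistler, 1984; Anderson, 1985]. We use it through the $(m-1)\times m$ matrix

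$$\Phi_{k,i}=p(i+k)-p(i-k),\qquad 1\le k<m,\quad 0\le i<m.$$

For $m=1$, $\Phi$ is the zero map. Write $P_z(\zeta)=\sum_iz_i\zeta^i$ and $P_z^\#(\zeta)=\zeta^{m-1}P_z(1/\zeta)$. Call $w$ *generic* if $P_w$ and $P_w^\#$ have no common complex zero. Almost every $w$ is generic, since the resultant is a polynomial in $w$ that is nonzero at $P_w=\zeta^{m-1}+2$.

**Lemma 1.** We always have $\Phi w=0$. Suppose that $w$ is generic and that $\tilde x$ has a nonzero spectral density. Then $\ker\Phi$ is the line through $w$, and there is $c_w>0$ such that every band satisfies

$$|T_B(r)w|\ge c_w\|r\|_{B^\circ},\qquad B^\circ=\{k\in B:\ k\ge\min B+2m-2\}.$$

*Proof.* Given $z$, let $q(t)=\sum_{l-i=t}z_iw_l$ and $q_o(t)=q(t)-q(-t)$. Substitution gives $(\Phi z)_k=(q_o*r)(k)$. For $z=w$ the sequence $q$ is even, so $\Phi w=0$.

If $\Phi z=0$, the odd sequence $q_o*r$ vanishes for $|k|<m$. Hence $\sum_{k,t}q_o(k)q_o(t)r(k-t)=0$. The Fourier transform of $q_o$ therefore vanishes on a set of positive measure, so $q_o=0$. This says that $P_wP_z^\#=P_w^\#P_z$. By coprimality, $P_w$ divides $P_z$ and $P_w^\#$ divides $P_z^\#$. One of $P_w,P_w^\#$ has degree $m-1$, because they do not both vanish at zero. Thus $z$ is a multiple of $w$.

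Bézout's identity gives real polynomials $U_1,U_2$ of degree less than $m$ with $U_1P_w+U_2P_w^\#=1$. Applying both sides as filters to the even sequence $r$ gives

$$r(k)=\sum_{l=0}^{m-1}\big[U_{1,l}\,p(k-l)+U_{2,l}\,p(m-1-k+l)\big].$$

For $k\in B^\circ$, every argument of $p$ lies in $\Lambda(B)$. The triangle inequality finishes the proof. ∎

## 3. PROPERTIES OF THE BAND SOLUTION

The following result needs no assumptions beyond those of Section 2.1.

**Theorem 1.** For a band $B$, let

$$\kappa=\min\{|T_B(r)z|:\ \Phi z=0,\ |z|=1\},\qquad \nu=\sqrt{2m}\,\|\gamma\|_B.$$

If $\nu<\kappa$, then $|T_B(h)z-p_B|$ has a unique minimizer $w_B$ on $\ker\Phi$, and

$$|w_B-w|\le\frac{\nu}{\kappa-\nu}\,|w|.$$

*Proof.* By (2), $|T_B(h)z|\ge(\kappa-\nu)|z|$ on $\ker\Phi$, which gives existence and uniqueness. Since $w\in\ker\Phi$, the vector $T_B(h)(w_B-w)$ is the orthogonal projection of $p_B-T_B(h)w=-T_B(\gamma)w$ onto $T_B(h)\ker\Phi$. Its norm is at most $\nu|w|$. ∎

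**Corollary 1.** Suppose, as in the FIR case of Theorem 10.2, that $v$ is white, $L\ge m$, and $\tilde{\mathbf R}_L$ is invertible. Then $w_B=w$ for $B=\{L-m+1,\dots,L+m-1\}$.

*Proof.* Here $\nu=0$. Row $i$ of $\tilde{\mathbf R}_L$ has entries $r(L+i-l)+r(i-L-l)$, so it is the sum of rows $L+i$ and $i-L$ of $T_B(r)$. Hence $\kappa>0$. ∎

Theorem 1 also applies when both matrix conditions of Theorem 10.2 fail. Let $r(k)=\alpha_x^{|k|}$ and $\gamma(k)=\sigma_v^2\alpha_v^{|k|}$, with $0<\alpha_v<\alpha_x<1$ and $m\ge3$. For every $L\ge m$, the matrix $\tilde{\mathbf R}_L$ has rank at most two and $\mathbf V_L\ne0$. Nevertheless, for generic $w$ and any noise power, Lemma 1 shows that $w_B\to w$ as a band of width $4m$ moves to infinity.

With a finite record, distant bands are lost in sampling error. We now determine the best possible compromise.

## 4. NOISE REJECTION FROM A FINITE RECORD

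### 4.1 The Minimax Noise-Rejection Theorem

A *profile* is a finite or infinite sequence of disjoint bands $B_1,B_2,\dots$ in increasing order, with $|B_j|\ge4m$, together with numbers $\kappa_j>0$ and $\tau_j\ge0$. Write $L_j=\max B_j$ and $T_j=T_{B_j}$. Given a profile and $M\ge1$, let $\mathcal C$ be the class of models (1) that satisfy the following assumptions.

**A.1** We have $|w|\le M$, $\sum_k|r(k)|\le M$, and $|r(k)|+|\gamma(k)|\le Mk^{-1/2}$ for $k\ge1$. The pair $(x,d)$ is strictly stationary with finite eighth moments. For $2\le k\le8$ and $y_1,\dots,y_k\in\{x,d\}$,

$$\sum_{t_1,\dots,t_{k-1}}\big|\operatorname{cum}\big(y_1(t_1),\dots,y_{k-1}(t_{k-1}),y_k(0)\big)\big|\le M.$$

**A.2** For every $j$, $\|\gamma\|_{B_j}\le\tau_j$.

**A.3** There is a subspace $Z\subseteq\mathbb R^m$, which may depend on the model, such that

$$\operatorname{dist}(z,Z)\le M|\Phi z|\quad(z\in\mathbb R^m),\qquad |T_j(r)z|\ge\kappa_j|z|\quad(z\in Z,\text{ all }j).$$

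For Gaussian signals, the cumulant condition only asks for summable covariances. In A.3, the choice $Z=\mathbb R^m$ gives a full-rank condition that does not involve the filter. The choice $Z=\ker\Phi$ is available once $1/M$ is at most every nonzero singular value of $\Phi$. For generic $w$, Lemma 1 then reduces A.3 to lower bounds on the scalars $\|r\|_{B_j^\circ}$. The algorithms do not use $Z$.

Call the profile *regular* if, for some finite $K$,

$$\sum_j\kappa_j\sqrt{|B_j|}\le K,\qquad \kappa_j\sqrt{L_j/|B_j|}\le K\quad\text{for all }j.\tag{3}$$

This says that an autocorrelation with energy $\kappa_j^2$ spread evenly over $B_j$ has the summability and decay required in A.1.

With the convention $1/0=\infty$, define

$$I_N(\varepsilon)=\sum_{j:\ \tau_j\le\varepsilon\kappa_j,\ L_j\le N}\min\Big\{N\kappa_j^2,\ \frac{N^2\kappa_j^4}{|B_j|}\Big\},\qquad 
\rho_N=\min\Big\{1,\ \inf_{\varepsilon>0}\Big[\varepsilon^2+\frac1{I_N(\varepsilon)}\Big]\Big\}.\tag{4}$$

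Let $\mathcal R_N=\inf_{\hat w}\sup_{\mathcal C}\mathbb E|\hat w-w|^2$, where the infimum is over all estimators based on $(x(t),d(t))$, $1\le t\le N$.

**Theorem 2. (Minimax Noise-Rejection Theorem)**

(a) For every profile, every $M\ge1$ and every $N\ge7$,
$$\mathcal R_N\le C\rho_{\lfloor N/7\rfloor},$$
where $C$ depends only on $m$ and $M$.

(b) If the profile is regular and $M\ge M_0(m,K)$, then for every $N\ge1$,
$$\mathcal R_N\ge c\rho_{2N},$$
where $c>0$ depends only on $m$. This holds even if $\tilde x,v,u$ are independent Gaussian processes and the direction of $w$ is known.

Thus (4) gives the minimax error up to constant factors in the error and in the record length. No monotonicity of $\kappa_j$ or $\tau_j$ is required. Unless stated otherwise, $c$ and $C$ below are positive constants that depend only on $m$ and $M$.

### 4.2 The Split-Sample Algorithm

Let $n=\lfloor N/7\rfloor$. Choose weights $\lambda_j\in[0,1]$, not all zero, with $\lambda_j=0$ when $L_j>n$. Stack the equations of the bands of positive weight above the phase equations:

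$$A=\begin{bmatrix}(\sqrt{\lambda_j}\,T_j(h))_j\\ \Phi\end{bmatrix},\qquad 
\mathbf b=\begin{bmatrix}(\sqrt{\lambda_j}\,p_{B_j})_j\\0\end{bmatrix}.$$

Least squares with a single estimate of $A$ would square its sampling errors and so create a new bias. We use two separated windows instead, as in split-sample instrumental variables [Angrist & Krueger, 1995].

**Table I. Summary of the algorithm**

| Step | Operation |
|---|---|
| 1 | Set $\mathcal T_1=\{n+1,\dots,2n\}$ and $\mathcal T_2=\{5n+1,\dots,6n\}$. |
| 2 | For $i=1,2$ and $-n\le k\le n$, compute $\hat h_i(k)=n^{-1}\sum_{t\in\mathcal T_i}x(t)x(t-k)$ and $\hat p_i(k)=n^{-1}\sum_{t\in\mathcal T_i}d(t)x(t-k)$. |
| 3 | Form $\hat A_i$ and $\hat{\mathbf b}_i$ by substituting $\hat h_i,\hat p_i$ for $h,p$. |
| 4 | Solve $\hat A_1^T\hat A_2\,\hat w=\hat A_1^T\hat{\mathbf b}_2$. Return zero if the matrix is singular. |

### 4.3 Proof of the Upper Bound

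Let $\sigma$ be the smallest singular value of $A$, and let $\xi=\mathbf b-Aw$.

**Lemma 2.** There is $\varepsilon_0=\varepsilon_0(m,M)>0$ with the following property. Suppose that $0\le\varepsilon\le\varepsilon_0$ and that $\tau_j\le\varepsilon\kappa_j$ whenever $\lambda_j>0$. Then, with $D=\sum_j\lambda_j\kappa_j^2$,

$$\sigma\ge c\sqrt D,\qquad |\xi|\le C\varepsilon\sigma.$$

*Proof.* Let $R$ be the stack of the matrices $\sqrt{\lambda_j}T_j(r)$, and let $A^0$ be $R$ stacked above $\Phi$. By (2) and A.1, $\|R\|^2\le2mM^2$.

The subspace $Z$ contains $\ker\Phi$. This kernel is nonzero, since it contains $w$ and equals $\mathbb R^m$ if $w=0$. Hence A.3 gives $\sqrt D\le\|R\|$. Decompose $z=z_0+z_1$ with $z_0\in Z$ and $z_1\perp Z$. Then

$$\sqrt D\,|z|\le|Rz_0|+\|R\||z_1|\le|Rz|+2M\|R\||\Phi z|\le C|A^0z|.$$

By (2) and A.2, $\|A-A^0\|\le\varepsilon\sqrt{2mD}$. This proves the first claim for small $\varepsilon_0$. The second follows from $\xi=(A^0-A)w$. ∎

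Write a polar decomposition $A=US$, where $U^TU=I$ and $S=(A^TA)^{1/2}$. Put $E_i=\hat A_i-A$ and $\psi=\hat{\mathbf b}_2-\mathbf b-E_2w$. Define

$$\Delta_1=\|U^TE_1\|+\|U^TE_2\|+|U^T\psi|+\frac{|E_1^T\xi|}{|\xi|},\qquad 
\Delta_2=\|E_1^TE_2\|+|E_1^T\psi|,$$

omitting the fraction if $\xi=0$.

**Lemma 3.** Under A.1,

$$\mathbb E\Delta_1^2\le\frac Cn,\qquad \mathbb E\Delta_2^2\le\frac C{n^2}\Big(1+\sum_j\lambda_j^2|B_j|\Big).$$

The proof is given in Appendix A. It does not assume that the two windows are independent.

**Lemma 4.** Suppose that $\sigma>0$ and $\theta:=\Delta_1/\sigma+\Delta_2/\sigma^2\le1/2$. Then $\hat A_1^T\hat A_2$ is invertible and

$$|\hat w-w|\le3|\xi|/\sigma+2\theta.$$

*Proof.* The matrix

$$\Gamma=S^{-1}\hat A_1^T\hat A_2S^{-1}=(U+E_1S^{-1})^T(U+E_2S^{-1})$$

satisfies $\|\Gamma-I\|\le\theta$, so $\|\Gamma^{-1}\|\le2$. Since $\hat{\mathbf b}_2-\hat A_2w=\xi+\psi$,

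$$\hat w-w=S^{-1}\Gamma^{-1}\big[U^T\xi+S^{-1}E_1^T\xi+U^T\psi+S^{-1}E_1^T\psi\big].$$

The bracket has norm at most $\tfrac32|\xi|+\sigma\theta$. ∎

*Proof of Theorem 2(a).* Fix $\varepsilon>0$ and write $I=I_n(\varepsilon)$. Use the weights

$$\lambda_j=\min\{1,\ n\kappa_j^2/|B_j|\}\quad\text{if }\tau_j\le\varepsilon\kappa_j\text{ and }L_j\le n,$$

and $\lambda_j=0$ otherwise. Let $\bar w$ be the projection of $\hat w$ onto the ball of radius $M$, with $\bar w=0$ if all weights vanish. Projection does not increase the error, and $|\bar w-w|\le2M$. It is enough to show that $\mathbb E|\bar w-w|^2\le C(\varepsilon^2+1/I)$, and we may assume that $\varepsilon\le\varepsilon_0$ and $I\ge1$.

These weights give $D=I/n$ and $\sum_j\lambda_j^2|B_j|\le nD=I$. By Lemmas 2 and 3,

$$\mathbb E\theta^2\le C\Big(\frac1I+\frac{1+I}{I^2}\Big)\le\frac CI.$$

Apply Lemma 4 on $\{\theta\le1/2\}$ and Chebyshev's inequality on its complement:

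$$\mathbb E|\bar w-w|^2\le\mathbb E(C\varepsilon+2\theta)^2+16M^2\,\mathbb E\theta^2\le C(\varepsilon^2+1/I).\qquad∎$$

### 4.4 Proof of the Lower Bound

We change the scale of $w$ and let the noise absorb the change on every band where A.2 permits this. On the other bands we randomize the input autocorrelation, so that an estimator must also learn its shape. The two resulting mixtures are compared by Le Cam's method.

**Step 1: the input.** Let $q_j=\lfloor|B_j|/(4m)\rfloor$, so that $q_j\ge|B_j|/(8m)$. Group the lags $L_j-mi$, $1\le i\le2q_j$, into $q_j$ pairs. These lags lie between $\min B_j+m-1$ and $L_j-m$, and they are at least $L_j/2$.

Give each pair $\alpha=(k,k')$ an independent angle $\vartheta_\alpha$, uniform on $[0,2\pi]$. For a pair in $B_j$, let $g_\alpha$ be the even sequence with

$$g_\alpha(\pm k)=\frac{\kappa_j}{\sqrt{q_j}}\cos\vartheta_\alpha,\qquad g_\alpha(\pm k')=\frac{\kappa_j}{\sqrt{q_j}}\sin\vartheta_\alpha,$$

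and zero elsewhere. Let $r_j$ be the sum of the $g_\alpha$ in $B_j$. For all angles, $\|r_j\|_{B_j}=\kappa_j$. By (3),

$$\sum_j\sum_k|r_j(k)|\le F:=\max(1,2K),\qquad |r_j(k)|\le K\sqrt{8m/L_j}.\tag{5}$$

If $k$ is one of the chosen lags and $0\le l<m$, then entry $k+l$ of $T_j(r_j)z$ equals $r_j(k)z_l$. These entries have distinct indices, so

$$|T_j(r_j)z|\ge\kappa_j|z|\qquad(z\in\mathbb R^m).\tag{6}$$

**Step 2: a path of models.** Fix a unit vector $w^0$ and $\varepsilon\in(0,1]$, and let $\mathcal G=\{j:\tau_j\le\varepsilon\kappa_j\}$. Let $\delta$ be the unit impulse. The sequence $r^0=2F\delta+\sum_jr_j$ has Fourier transform $f^0$ with values in $[F,3F]$. For $0\le s\le\varepsilon$, set

$$w^s=\frac{w^0}{1+s},\qquad r^s=(1+s)r^0,\qquad \gamma^s=4F\delta-s\Big(2F\delta+\sum_{j\notin\mathcal G}r_j\Big).$$

Give $u$ the spectral density

$$3mF+1-\frac{|P_{w^0}(e^{i\omega})|^2f^0(\omega)}{1+s},$$

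where unit white noise has density one. Both noise densities are at least one. For fixed angles, take $\tilde x,v,u$ to be independent Gaussian processes with these spectra. Then $d$ is white with variance $3mF+1$, and

$$p=w^0*r^0,\qquad h=r^0+4F\delta+s\sum_{j\in\mathcal G}r_j.\tag{7}$$

Each of these models belongs to $\mathcal C$. Assumption A.1 follows from (5) when $M\ge M_0(m,K)$. Assumption A.3 follows from (6) with $Z=\mathbb R^m$. For A.2, the norm $\|\gamma^s\|_{B_j}$ is zero when $j\in\mathcal G$, and is $s\kappa_j\le\tau_j$ otherwise.

**Step 3: the information in the mixture.** Let $\Sigma=\Sigma(s,\vartheta)$ be the covariance matrix of the $2N$ observations, and let $\varphi$ be their Gaussian density. The matrix $\Sigma$ depends smoothly on $s$ and on finitely many angles. It is uniformly bounded, and its eigenvalues are at least one because of the noises. These facts justify the differentiations below. Put $\pi_s=\mathbb E_\vartheta\varphi$.

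We use two standard Gaussian facts, in which $\nabla$ acts on the observations. First, the derivative of $\varphi$ with respect to $\Sigma$ in a symmetric direction $Q$ is $\tfrac12\langle Q,\nabla^2\varphi\rangle$. Second, every tensor $Q$ of order $k$ satisfies

$$\int\frac{\langle Q,\nabla^k\varphi\rangle^2}{\varphi}\le k!\,\|\Sigma^{-1}\|^k\|Q\|_F^2\le k!\,\|Q\|_F^2.\tag{8}$$

For identity covariance, orthogonality of the Hermite polynomials makes the integral equal to $k!$ times the squared norm of the symmetrization of $Q$. A linear change of variables gives the general case.

For an even sequence $g$, let $H(g)$ be the $2N\times2N$ matrix whose $(x,x)$ block is the Toeplitz matrix of $g$ and whose other blocks vanish. Let $G(g)$ be $(1+s)H(g)$ with the Toeplitz matrix of $w^0*g$ inserted in the $(d,x)$ block and its transpose in the $(x,d)$ block. Both maps are linear, and

$$\|H(g)\|_F^2\le N|g|^2,\qquad \|G(g)\|_F^2\le(4+2m)N|g|^2.\tag{9}$$

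Let a prime on $g_\alpha$ denote differentiation in $\vartheta_\alpha$. By (7),

$$\partial_s\Sigma=\sum_{j\in\mathcal G}H(r_j),\qquad \partial_{\vartheta_\alpha}\Sigma=G(g_\alpha')\quad\text{for pairs in }B_j,\ j\in\mathcal G.$$

If $L_j>2N$, all lags of $r_j$ exceed $N$, so $H(r_j)=0$. Call a remaining band of $\mathcal G$ *strong* if $N\kappa_j^2\ge|B_j|$, and *weak* otherwise.

On weak bands we integrate by parts in the angles, a circular version of Stein's identity. Since $g_\alpha=-g_\alpha''$,

$$\mathbb E_\vartheta\langle H(g_\alpha),\nabla^2\varphi\rangle
=\mathbb E_\vartheta\langle H(g'_\alpha),\nabla^2\partial_{\vartheta_\alpha}\varphi\rangle
=\tfrac12\,\mathbb E_\vartheta\langle H(g'_\alpha)\otimes G(g'_\alpha),\nabla^4\varphi\rangle.$$

Therefore $\partial_s\pi_s=\mathbb E_\vartheta\Psi$, where

$$\Psi=\tfrac12\langle Q_2,\nabla^2\varphi\rangle+\tfrac14\langle Q_4,\nabla^4\varphi\rangle,$$

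$$Q_2=H\Big(\sum_{j\text{ strong}}r_j\Big),\qquad Q_4=(H\otimes G)\Big(\sum_{\alpha\text{ in weak bands}}g'_\alpha\otimes g'_\alpha\Big).$$

The sequences $g'_\alpha$ have disjoint supports, and $|g'_\alpha|^2=2\kappa_j^2/q_j$ for a pair in $B_j$. Hence (9) gives

$$\|Q_2\|_F^2\le2N\sum_{j\text{ strong}}\kappa_j^2,\qquad 
\|Q_4\|_F^2\le4(4+2m)N^2\sum_{j\text{ weak}}\frac{\kappa_j^4}{q_j}.$$

By the Cauchy–Schwarz inequality and (8),

$$\int\frac{(\partial_s\pi_s)^2}{\pi_s}\le\mathbb E_\vartheta\int\frac{\Psi^2}{\varphi}\le C_mI_{2N}(\varepsilon),\tag{10}$$

where $C_m$ depends only on $m$.

**Step 4: comparison of the endpoints.** Write $I=I_{2N}(\varepsilon)$. Integrating the derivative of $\sqrt{\pi_s}$ and using (10), we obtain

$$\tfrac12\int|\pi_s-\pi_0|\le\|\sqrt{\pi_s}-\sqrt{\pi_0}\|_{L^2}\le\tfrac s2\sqrt{C_mI}.$$

Choose $s=\min\{\varepsilon,(C_mI)^{-1/2}\}$. Then $\int\min(\pi_0,\pi_s)\ge1/2$ and $|w^s-w^0|\ge s/2$. Every estimator therefore satisfies

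$$\int|\hat w-w^0|^2\pi_0+\int|\hat w-w^s|^2\pi_s\ge\tfrac12|w^s-w^0|^2\int\min(\pi_0,\pi_s)\ge\frac{s^2}{16}.$$

Each integral on the left is an average of risks over members of $\mathcal C$. Thus

$$\mathcal R_N\ge c\min\{\varepsilon^2,\ 1/I_{2N}(\varepsilon)\}.$$

Finally, take $\varepsilon^2=\rho_{2N}/2$, which is positive because $I_{2N}\le2N\sum_j\kappa_j^2<\infty$. By (4), $1/I_{2N}(\varepsilon)\ge\rho_{2N}-\varepsilon^2=\rho_{2N}/2$. This proves Theorem 2(b). ∎

## 5. CASE STUDIES USING THE THEORETICAL RATE

In this section the profile is fixed and regular, and $M\ge M_0$. The notation $\asymp$ allows constants that depend on the profile. Since $I_N(\varepsilon)$ is nondecreasing in $\varepsilon$, every $\varepsilon>0$ satisfies

$$\min\{1,\ \varepsilon^2,\ 1/I_N(\varepsilon)\}\le\rho_N\le\varepsilon^2+1/I_N(\varepsilon).\tag{11}$$

### 5.1 The Role of a Noise-Free Band

**Corollary 2.** We have $\mathcal R_N\to0$ if and only if $\inf_j\tau_j/\kappa_j=0$. We have $\mathcal R_N=O(1/N)$ if and only if $\tau_j=0$ for some $j$.

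*Proof.* If the infimum is zero, then $I_N(\varepsilon)\to\infty$ for every $\varepsilon>0$. If it is positive, then $I_N(\varepsilon)=0$ for some $\varepsilon>0$ and all $N$. Theorem 2 and (11) give the first claim.

If $\tau_j=0$, then $I_N(\varepsilon)\ge N\kappa_j^2$ for all $\varepsilon$ once $N$ is large. If every $\tau_j$ is positive, then $\sum_{j:\tau_j\le\varepsilon\kappa_j}\kappa_j^2\to0$ as $\varepsilon\to0$. This sum bounds $I_N(\varepsilon)/N$, so (11) gives $N\rho_N\to\infty$. ∎

### 5.2 Polynomial and Geometric Decay

**Corollary 3.**

(a) Let $B_j=\{k:\ 2^{j+1}m\le k<2^{j+2}m\}$, $\kappa_j\asymp L_j^{1/2-a}$ and $\tau_j\asymp L_j^{1/2-b}$, where $1<a<b$. These are the band norms of $k^{-a}$ and $k^{-b}$. Then

$$\mathcal R_N\asymp N^{-2(b-a)/\chi},\qquad \chi=\max\{2b-1,\ a+b-\tfrac12\}.$$

(b) Let $B_j=\{k:\ 4m(j-1)<k\le4mj\}$, $\kappa_j\asymp\alpha_x^{L_j}$ and $\tau_j\asymp\alpha_v^{L_j}$, where $0<\alpha_v<\alpha_x<1$. Then

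$$\mathcal R_N\asymp N^{-1+\log\alpha_x/\log\alpha_v}.$$

*Proof.* Both profiles satisfy (3).

In (a), take $L=N^{1/\chi}=o(N)$ and $\varepsilon=L^{a-b}$. The condition $\tau_j\le\varepsilon\kappa_j$ holds when $L_j/L$ exceeds a constant, and fails when it is below another positive constant. The terms of (4) decay geometrically in $j$, up to constant factors. Hence

$$I_N(\varepsilon)\asymp\min\{NL^{1-2a},\ N^2L^{1-4a}\}=L^{2(b-a)}=\varepsilon^{-2}.$$

In (b), define $L$ by $\alpha_v^{2L}=1/N$ and take $\varepsilon=(\alpha_v/\alpha_x)^L$. The qualifying bands begin at $L+O(1)$, so

$$I_N(\varepsilon)\asymp\min\{N\alpha_x^{2L},\ N^2\alpha_x^{4L}\}=\varepsilon^{-2}.$$

In both cases (11) gives $\rho_N\asymp\varepsilon^2$, and Theorem 2 applies. ∎

The exponent in (a) changes form at $b-a=1/2$. Below that value, the limiting cost is that of learning the shape of the input autocorrelation across the band. A related effect is known for many weak instruments with independent data [Chao & Swanson, 2005; Mikusheva & Sun, 2022].

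Pooling the lags improves the exponent. For a single band of bounded width, with $\kappa\asymp L^{-a}$ and $\tau\asymp L^{-b}$, formula (4) gives at best $N^{-(b-a)/b}$ over all choices of $L$. This is polynomially slower than (a), because $\chi<2b$.

### 5.3 The ADALINE Case

Theorem 10.2 also treats a vector input, with $d(t)=w^T\tilde x(t)+u(t)$. Theorems 1 and 2 extend to this case with the following changes. Let $r(k)=\mathbb E[\tilde x(t-k)\tilde x(t)^T]$, define $\gamma$ and $h$ likewise, and put $p(k)=\mathbb E[x(t-k)d(t)]$. Let $T_B(g)$ and $p_B$ stack $g(k)$ and $p(k)$ over $|k|\in B$. Set $\Phi=0$, measure the matrices $r(k)$ and $\gamma(k)$ in Frobenius norm, and impose A.1 on all $m+1$ channels.

Relation (2) still holds, so the proofs of Theorem 1 and Lemmas 2 and 4 are unchanged. Appendix A applies separately to each delayed channel. For the lower bound, use the construction of Section 4.4 with one tap in the first channel. Fill the other channels with independent copies of $(\tilde x,v)$ at $s=0$, with fixed angles and zero weights. Then $r(k)$ is diagonal, A.3 holds, and the added channels carry no information about $s$. A rotation of the channels gives any prescribed direction of $w$.

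## 6. AUTOMATIC SELECTION OF THE LAGS

The weights in Section 4.3 depend on the profile. We now select a band without knowing $\kappa_j$, $\tau_j$ or $M$, using the comparison principle of Goldenshluger and Lepski [2011].

Fix $\ell\ge1$ and an index $J$ with $L_J\le n$. For each $j\le J$, run Table I with $\lambda_j=1$ and all other weights zero. Let $\hat w_j$ be the result, and let $\mu_j$ be the smallest eigenvalue of the symmetric part of $\hat A_1^T\hat A_2$. Put $\eta_j=\ell^2\sqrt{|B_j|}/n$, and call $j$ *usable* if $\mu_j\ge100\eta_j$. For usable $j$, define

$$\omega_j=4\Big(\frac{\ell}{\sqrt{n\mu_j}}+\frac{\eta_j}{\mu_j}\Big),\qquad 
\beta_j=\max_{i\ge j,\ i\text{ usable}}\big(|\hat w_i-\hat w_j|-\omega_i-\omega_j\big)_+.$$

Return $\hat w^*=\hat w_{\hat\jmath}$, where $\hat\jmath$ is the first usable index that minimizes $\beta_j+\omega_j$. Return zero if no index is usable.

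**Theorem 3.** For every profile on the given bands and every model in $\mathcal C$, the following holds with probability at least $1-CJ/\ell^2$. For each $j\le J$ such that

$$\epsilon_j:=\max_{j\le i\le J}\frac{\tau_i}{\kappa_i}+\frac{\ell}{\kappa_j\sqrt n}+\frac{\ell^2\sqrt{|B_j|}}{n\kappa_j^2}\le c,$$

we have $|\hat w^*-w|\le C\epsilon_j$.

*Proof.* By Lemma 3, Chebyshev's inequality and a union bound, with the stated probability every run $i\le J$ satisfies $\Delta_1\le\ell/\sqrt n$ and $\Delta_2\le\eta_i$. We work on this event. In run $i$, every unit vector $z$ satisfies

$$\big|z^T\hat A_1^T\hat A_2z-|Az|^2\big|\le\Delta_1|Az|+\Delta_2\le\tfrac12|Az|^2+2\eta_i.$$

Writing $\sigma_i,\xi_i,\theta_i$ for the quantities of that run, we obtain

$$\tfrac12\sigma_i^2-2\eta_i\le\mu_i\le\tfrac32\sigma_i^2+2\eta_i.\tag{12}$$

If $i$ is usable, then $\sigma_i^2\ge\mu_i/2$. Since $\ell^2/n\le\eta_i$, it follows that $\theta_i\le\omega_i/2<1/2$. Lemma 4 gives

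$$|\hat w_i-w|\le3|\xi_i|/\sigma_i+\omega_i.\tag{13}$$

Now let $\epsilon_j$ be sufficiently small. Lemma 2 gives $\sigma_j\ge c\kappa_j$, while $\eta_j\le\epsilon_j\kappa_j^2$. Hence $\sigma_j^2\ge204\eta_j$. By (12), $j$ is usable and $\mu_j\ge\sigma_j^2/3$, so $\omega_j\le C\epsilon_j$.

Lemma 2 also gives $|\xi_i|/\sigma_i\le C\epsilon_j$ for $j\le i\le J$. By (13), both $\beta_j$ and $|\hat w_j-w|$ are at most $C\epsilon_j$. Finally,

$$|\hat w_{\hat\jmath}-\hat w_j|\le\beta_{\min(j,\hat\jmath)}+\omega_j+\omega_{\hat\jmath}\le2(\beta_j+\omega_j)\le C\epsilon_j.\qquad∎$$

For either family of bands in Corollary 3, take $\ell=\log^2n$, and let $J$ be the largest index with $J\le\log^2n$ and $L_J\le n$. For large $N$, the band containing the lag $L$ in the proof of that corollary has index at most $J$, and it satisfies $\epsilon_j=O(\ell^2\sqrt{\rho_N})$. Therefore

$$|\hat w^*-w|=O\big(\sqrt{\mathcal R_N}\,\log^4N\big)$$

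with probability tending to one, uniformly over $\mathcal C$. Neither decay parameter needs to be known.

## 7. SUMMARY AND DISCUSSION

The Noise-Rejection Theorem for the EWC requires the noise matrix to vanish at some lag. We have replaced that requirement by a comparison between the input and noise correlations, and we have bounded the error of a closed-form estimator for every profile under A.1–A.3. For regular profiles and sufficiently large $M$, no estimator does better in the worst case, up to constant factors in the error and the record length. In those classes, a noise-free band is exactly what the rate $1/N$ requires. Consistent noise rejection requires only bands on which the noise is arbitrarily small relative to the input.

The constants are not sharp, and they depend on the filter length. The algorithms are batch algorithms, and long-memory signals are excluded by A.1. We have not determined whether a logarithmic loss is necessary when the profile is unknown.

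## APPENDIX A

This appendix proves Lemma 3. Note that $n\ge4m$, because some band has positive weight.

Fix $y,y'\in\{x,d\}$. Let $X_i$ be the centered version of $n^{-1}\sum_{t\in\mathcal T_1}y(t)x(t-k_i)$, and let $Y_i$ be the centered version of $n^{-1}\sum_{t\in\mathcal T_2}y'(t)x(t-k'_i)$. Each of the lists $(k_i)$ and $(k_i')$ consists of distinct integers in $[-n,n]$. We claim that every deterministic vector $a$ satisfies

$$\mathbb E\Big(\sum_ia_iX_i\Big)^2+\mathbb E\Big(\sum_ia_iY_i\Big)^2\le\frac{C|a|^2}n,\qquad 
\mathbb E\Big(\sum_ia_iX_iY_i\Big)^2\le\frac{C|a|^2}{n^2}.\tag{14}$$

We will use $\sum_i|a_i|\le\sqrt{2n+1}\,|a|$.

**Linear terms.** Write $c_{yy'}(l)=\mathbb E[y(l)y'(0)]$. The covariance of $y(t)x(t-k)$ and $y'(t')x(t'-k')$ is

$$c_{yy'}(t-t')\,h(t-k-t'+k')+c_{yx}(t-t'+k')\,c_{xy'}(t-k-t')+\operatorname{cum}\big(y(t),x(t-k),y'(t'),x(t'-k')\big).\tag{15}$$

For fixed $t,k$, its absolute sum over all $t',k'$ is at most $2M^2+M$. The joint covariance matrix of $(X,Y)$ therefore has absolute row sums at most $C/n$. Being symmetric, it has norm at most $C/n$. This proves the first part of (14).

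**Mean of the bilinear term.** The variables $X_i$ involve times at most $3n$, and the variables $Y_i$ involve times greater than $4n$. In (15), all correlation arguments then exceed $n$ in absolute value. By A.1, the factors $h$ and $c_{yx}\in\{h,p\}$ are at most $Cn^{-1/2}$ in absolute value. The other factor of each product is absolutely summable in $t'$. The first two terms thus contribute at most $Cn^{-3/2}$ to each $|\mathbb EX_iY_i|$.

For fixed $t$, the absolute sum of the cumulant term over $i$ and $t'$ is at most $M$, because the $k'_i$ are distinct. Consequently,

$$\Big|\mathbb E\sum_ia_iX_iY_i\Big|\le Cn^{-3/2}\sum_i|a_i|+\frac Mn\max_i|a_i|\le\frac{C|a|}n.$$

**Variance of the bilinear term.** Since all the variables are centered, this variance equals

$$\sum_{i,l}a_ia_l\Big[\mathbb EX_iX_l\;\mathbb EY_iY_l+\mathbb EX_iY_l\;\mathbb EY_iX_l+\operatorname{cum}(X_i,Y_i,X_l,Y_l)\Big].$$

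The norm of an entrywise product of matrices is at most the product of their norms. Hence the first two terms contribute at most $C|a|^2/n^2$. It remains to show that each fourth cumulant is $O(n^{-3})$.

Such a cumulant is $n^{-4}$ times a sum, over four time indices, of cumulants of four products of two factors. We use the product formula for cumulants [Brillinger, 1981, Theorem 2.3.2]. It expresses a joint cumulant of products as a sum over those partitions of the factors that connect all the products, where each partition contributes the product of the cumulants of its blocks.

Blocks of size one contribute zero. Fix any other connecting partition, and fix the first time index. The remaining indices can be reached through at most three successive blocks, each containing a factor with an index already reached and at least one factor with a new index. Bound every other block by $M$. Then sum over the new indices of the selected blocks in reverse order. By A.1, each of these sums is at most $M$. Summing over the first index and the finitely many partitions gives $Cn/n^4$. This proves (14).

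**Application to the matrices.** In a column of $E_1$, $E_2$ or $\hat{\mathbf b}_2-\mathbf b$, the band rows are centered sample correlations at distinct lags, multiplied by $\sqrt{\lambda_j}\le1$. Band $j$ contributes at most $2|B_j|$ rows. Each of the $m-1$ phase rows is zero or a difference of two centered sample correlations, to which (14) applies term by term.

The matrix $U$ and the vector $\xi$ are deterministic, and $|w|\le M$. The first part of (14) therefore gives the bound on $\mathbb E\Delta_1^2$. The second part, with coefficient $\lambda_j$ on the rows of band $j$, gives the bound on $\mathbb E\Delta_2^2$. ∎
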